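# Bayesian Quantile Regression Neural Networks: The Critical Width under a Misspecified Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a Bayesian quantile regression neural network may grow if it is to be $L_1$-consistent for every error distribution with a unique target quantile. The network has one hidden layer of logistic nodes and independent normal weights of fixed variance. The working likelihood is asymmetric Laplace with unit scale, the covariates are uniform on $[0,1]^p$, and the errors are i.i.d. Jantre, Bhattacharya and Maiti allow $n^a$ nodes for any $a<1$. We prove that this entire range is valid, without moment assumptions, when $p\le3$. The critical exponent falls to $2/3$ when $p=4$ and to $p/(2p-1)$ when $p\ge5$. Above it, we construct error laws for which the posterior mean and the posterior predictive quantile have $L_1$ error $n^{a(2-1/p)-1+o(1)}$ along a subsequence. This is the largest possible order. Under sufficiently heavy polynomial tails, posterior draws diverge along the full sequence.

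## 1 Introduction

A main attraction of quantile regression (Koenker and Bassett, 1978) is that it needs no moments of the response. Its usual Bayesian version employs the asymmetric Laplace distribution (ALD) as a working likelihood (Yu and Moyeed, 2001). Sriram et al. (2013) justified this practice for linear models whose errors are not ALD. Ramamoorthi et al. (2015) and Sriram and Ramamoorthi (2018) treated nonlinear quantile functions that range over a uniformly bounded class.

Neural networks offer a flexible choice of quantile function. Padilla et al. (2020) obtained nearly minimax rates for frequentist network estimators under heavy tails, again with a uniform bound on the fitted function. A normal prior on the weights supplies no such bound. For these priors, Lee (2000) proved consistency and Kong and Kim (2024) obtained contraction rates in correctly specified models.

The closest work is that of Jantre, Bhattacharya and Maiti (2020), who introduced the Bayesian quantile regression neural network (BQRNN). Their Theorem 1 states that the posterior predictive quantile is $L_1$-consistent when the number of nodes satisfies $k_n\to\infty$ and $k_n\le n^a$ for some $a<1$. Their abstract announces consistency under misspecification, but their proofs take the true conditional density to be ALD.

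This article finds how far that theorem extends to other errors. It extends in full with at most three covariates, and it fails with four or more. We identify the critical exponent in every dimension, and the worst-case order of the error beyond it. The failure occurs with far fewer parameters than observations, and even when the true quantile function is zero.

Section 2 describes the sampling model. Section 3 defines the posterior, states the results and outlines the arguments. Section 4 concludes. Lemmas are proved in Appendix A and theorems in Appendix B.

## 2 Bayesian Quantile Regression

Fix $\tau\in(0,1)$ and $p\ge1$. We observe
$$Y_i=\mu_0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i$ are i.i.d. uniform on $[0,1]^p$. The errors $\xi_i$ are i.i.d. and independent of the covariates.

**Definition 1.** An error law is *admissible* if $P(\xi\le-t)<\tau<P(\xi\le t)$ for all $t>0$.

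Admissibility says only that $\mu_0$ is the unique conditional $\tau$-quantile. The check function and the working ALD density are
$$\rho(u)=u(\tau-1\{u<0\}),\qquad f_\tau(u)=\tau(1-\tau)e^{-\rho(u)}.$$
The uniform design and the unit scale are those used in the proofs of Jantre et al. (2020).

## 3 Bayesian Quantile Regression Neural Network

### 3.1 Model

With $\psi(u)=1/(1+e^{-u})$ and $k=k_n$, let
$$\mu(x)=\mu_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\,\psi\Big(\gamma_{j0}+\sum_{l=1}^p\gamma_{jl}x_l\Big).$$
Under the prior $\pi$, all coordinates of $\theta=(\beta,\gamma)$ are independent $N(0,\sigma_0^2)$, with $\sigma_0$ fixed. Put
$$\ell(\theta)=\sum_{i=1}^n\big[\rho(Y_i)-\rho(Y_i-\mu(X_i))\big],\qquad F=\log\int e^{\ell}\,d\pi .$$
The posterior is $\Pi(d\theta)=e^{\ell(\theta)-F}\pi(d\theta)$, and $\langle\cdot\rangle$ denotes posterior expectation.

Let $\bar\mu_n=\langle\mu\rangle$ be the posterior mean. Let $\hat\mu_n(x)$ be the $\tau$-quantile of the predictive density $y\mapsto\langle f_\tau(y-\mu(x))\rangle$, which is the estimator of Jantre et al. We write $D_n$ for any one of the three errors
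$$\|\hat\mu_n-\mu_0\|_1,\qquad \|\bar\mu_n-\mu_0\|_1,\qquad \langle\|\mu-\mu_0\|_1\rangle,$$
where $\|\cdot\|_1$ is the norm of $L_1([0,1]^p)$.

### 3.2 Theoretical Limits: Consistency and Divergence

Define
$$a_p=\begin{cases}1,&p\le3,\\ 2/3,&p=4,\\ p/(2p-1),&p\ge5,\end{cases}\qquad\qquad \omega=a\Big(2-\frac1p\Big)-1 .$$

**Theorem 1.** *Let the errors be admissible and $\mu_0$ integrable. Suppose $k_n\to\infty$ and $k_n\le n^a$, where $0<a<1$. If $a<a_p$, then $D_n\to0$ in probability. For every $a<1$,*
$$D_n=O_P(1+n^{\omega}\log^{10}n).$$

The next result shows that neither $a_p$ nor $\omega$ can be improved.

**Theorem 2.** *Let $p\ge4$, $a_p<a<1$, $k_n=\lfloor n^a\rfloor$ and $\mu_0=0$. There are an admissible error law and a subsequence of sample sizes along which, for all three choices of $D_n$,*
$$\frac{\log D_n}{\log n}\longrightarrow\omega>0\quad\text{in probability}.$$
*The error law has a bounded positive density and can be chosen arbitrarily close to the ALD in total variation.*

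Divergence of posterior draws requires neither a subsequence nor a specially constructed law.

**Theorem 3.** *Let $p\ge4$, $a_p<a<1$, $k_n=\lfloor n^a\rfloor$ and $0<\delta<\omega$. There is $\alpha>0$ with the following property. If $\mu_0$ is bounded, the errors are admissible, and $P(\xi>t)\ge t^{-\alpha}$ for all large $t$, then*
$$\Pi\big(\|\mu-\mu_0\|_1\ge n^{\omega-\delta}\big)\to1\quad\text{in probability}.$$

This covers Student errors with sufficiently small degrees of freedom, shifted to have $\tau$-quantile zero.

The exponents have a simple explanation if factors $n^{o(1)}$ are ignored. Near a corner of the cube, $k$ nodes can lift the fit to height $h$ at about $k$ outliers while leaving the other observations undisturbed. The log-likelihood gains $kh$. The prior charges $h^2k^{1/p}$ for the output weights and $kn^{2/p}$ for the input weights. The best height is therefore $h=k^{1-1/p}$, and the gain exceeds the cost when $a>2/(p-1)$. The spikes have total $L_1$ mass $kh/n$, which diverges when $a>p/(2p-1)$. The exponent $a_p$ is the larger of these two thresholds, capped at one.

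Theorem 1 rests on a two-sided comparison of empirical and population $L_1$ norms that holds for all networks at once (Lemma 3). It limits how much of $\sum_i|\mu(X_i)|$ the outliers can carry. He et al. (1990) related this share to the breakdown of linear median regression.

For Theorem 2 it is not enough to build the spikes (Lemma 5). Different posterior draws might fit different outliers, or might use spikes of negligible volume. Lemma 6 shows that many outliers are fitted by almost all draws. Lemma 7 shows that most draws are then large on a set of volume about $k/n$.

Several tools are borrowed. Lemma 1 is an Occam bound (Blumer et al., 1987). The exponent in Lemma 2 is known from Makovoz (1996) and Ma et al. (2022); we derive the version needed here from $\varepsilon$-nets (Haussler and Welzl, 1987) and Maurey's sampling argument (see Barron, 1993). Bounding products of weights by sums of squares follows Neyshabur et al. (2015). The spikes are ridgelet-type superpositions (Candès, 1999), and the last step of Lemma 6 is in the spirit of the isolation lemma of Mulmuley et al. (1987).

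## 4 Conclusion

For $p\ge4$, the condition $k_n\le n^a$ with $a<1$ does not make the BQRNN $L_1$-consistent for all admissible errors. The condition $a<a_p$ does, and its exponent is sharp.

The counterexamples have very heavy tails, and we have not located the tail index at which divergence begins. The boundary case $a=a_p$ is not settled. Our lower bounds concern $L_1$ error, and they do not decide the weaker question of Hellinger consistency above $a_p$. A prior on the ALD scale would also require a separate analysis.

## Appendix A. Lemmas for the Consistency and Divergence Proofs

Throughout, $n$ is large, $k\le n^a$ with $a<1$, and $C$ denotes constants independent of $n$. We write $|A|$ for Lebesgue measure and $\|\theta\|$ for the Euclidean norm. "With high probability" means with probability tending to one. Put
$$G=k^{2-1/p},\qquad h_*=G/k,\qquad \tau_*=\min(\tau,1-\tau),\qquad \Theta=\{\|\theta\|\le n^2\}.$$

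A network with at most $2k$ nodes has Lipschitz constant at most $\|\theta\|^2$ and satisfies
$$\sup|\mu|\le\sum_j|\beta_j|\le\sqrt{2k+1}\,\|\theta\|.$$
In particular,
$$n\sup|\mu|\le n^{-1/2}\|\theta\|^2\qquad(\theta\notin\Theta).\tag{A.1}$$
On $\Theta$, moving each parameter by at most $n^{-6}$ changes $\mu$ by $O(n^{-3})$ uniformly. These networks therefore have an $O(n^{-3})$-net of size $e^{Ck\log n}$. Integrating over a cube of side $n^{-6}$ also gives
$$F\ge\ell(\theta^*)-\|\theta^*\|^2/\sigma_0^2-Ck\log n\qquad(\theta^*\in\Theta).\tag{A.2}$$
Finally, Jensen's inequality $\langle U\rangle\le\log\langle e^U\rangle$ and a Gaussian integral show that
$$\ell(\theta)+U(\theta)\le\frac{\|\theta\|^2}{4\sigma_0^2}+M\ \text{ for all }\theta\quad\Longrightarrow\quad\langle U\rangle\le M-F+Ck.\tag{A.3}$$

Divide the cube into *pixels* of side $n^{-7}$, and let $[x]$ be the centre of the pixel containing $x$. We describe functions and sets by strings over an alphabet of $n^C$ symbols. One symbol can record a polynomially bounded number to polynomial accuracy. It can also record the set of pixel centres in a halfspace, since there are at most $(n^{7p}+1)^{p+1}$ such sets. Decoding rules never depend on the data. The empty string describes the zero function or the empty set.

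**Lemma 1.** *Fix a decoding rule and $n'\le n$. With probability at least $1-n^{-10}$, every set $A$ described by $L$ symbols satisfies*
$$\tfrac12n'|A|-CL\log n\le\#\{i\le n':X_i\in A\}\le2n'|A|+CL\log n.$$

*Proof.* A binomial variable $N$ with mean $\lambda$ has $\mathbb Ee^N\le e^{2\lambda}$ and $\mathbb Ee^{-N}\le e^{-\lambda/2}$. Apply Markov's inequality and sum over all strings of each length $L\ge1$. ∎

Let $\mathcal C(B)$ consist of the $n^4$-Lipschitz functions of the form $g(x)=B\,\mathbb E[z1_H(x)]$, where $H$ is a random halfspace and $z\in\{-1,0,1\}$ is random. These classes increase with $B$. Since $\psi$ is a distribution function, a network in $\Theta$ belongs to $\mathcal C(\sum_j|\beta_j|)$.

**Lemma 2.** *Let $g\in\mathcal C(B)$ with $B\le n^3$.*

*(a) For integers $1\le m\le J$, there are $m$ halfspaces, which group the pixels into at most $(m+1)^p$ cells according to their centres, and a function*
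$$\tilde g(x)=\frac BJ\sum_{l=1}^Jz_l1_{H_l}([x]),$$
*such that $g-\tilde g$ oscillates by at most $CB\log n/\sqrt{mJ}+2n^{-2}$ on each cell.*

*(b) For $t\ge n^{-3/2}$, $g$ is uniformly within $t$ of a function described by at most $C(B/t)^{2p/(p+1)}\log^2n$ symbols. If $g$ is also a network in $\Theta$ with at most $2k$ nodes, then $Ck$ symbols suffice as well. The shorter length $L$ satisfies*
$$tL\le CBk^{(p-1)/(2p)}\log^2n.$$

*Proof.* (a) Draw $m$ independent copies of $H$. By a union bound, with high probability they separate every pair of pixel centres whose separation probability exceeds $C\log n/m$. An arrangement of $m$ hyperplanes has at most $(m+1)^p$ cells.

Form $\tilde g$ from $J$ further copies of $(z,H)$. For a pair $x,x'$ with separation probability at most $C\log n/m$, the variable $z(1_H(x)-1_H(x'))$ is bounded by one and has second moment at most $C\log n/m$. By Bernstein's inequality and a union bound, the increments of $g-\tilde g$ over all such pairs are, with high probability, at most
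$$CB\log n\,\big((mJ)^{-1/2}+J^{-1}\big).$$
Passing from centres to arbitrary points costs at most $2n^{-2}$.

(b) If $t\ge B$, use the zero function. Otherwise round $B$ up to a power of two and apply (a) with $m=\lceil(CB\log n/t)^{2/(p+1)}\rceil$ and $J=m^p$. Record the halfspaces, the signs, and one rounded constant for each cell. For a network one may instead record the rounded parameters. The last claim follows from $\min(k,y)\le k^{(p-1)/(2p)}y^{(p+1)/(2p)}$. ∎

Set $V_n=4$ if $a(p-1)<2$, and $V_n=G\log^{10}n$ otherwise. Then $V_n=o(n)$ whenever $a<a_p$.

**Lemma 3.** *Fix $\eta>0$ and let $\eta n\le n'\le n$. With probability at least $1-n^{-10}$, every network with at most $2k$ nodes satisfies*
$$\frac{n'}{20}\|\mu\|_1-\mathcal E\le\sum_{i\le n'}|\mu(X_i)|\le20n'\|\mu\|_1+\mathcal E,\qquad \mathcal E=\frac{\|\theta\|^2}{\log n}+V_n.$$

*Proof.* By (A.1) we may assume $\theta\in\Theta$. Fix $\epsilon\in(0,1/p)$. If $a(p-1)<2$, choose it so that $a(p-1)/(2p)<1/p-\epsilon$.

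Put $W_0=n^{1/p-\epsilon}$. Let $g$ be the part of $\mu$ formed by the nodes with $\|\gamma_j\|>W_0$, and let $B$ be the sum of their $|\beta_j|$. Since $|\beta_j|\|\gamma_j\|\le\beta_j^2+\|\gamma_j\|^2$,
$$B\le\min\big(\sqrt{2k}\,\|\theta\|,\ \|\theta\|^2/W_0\big).\tag{A.4}$$

Divide the cube into $K=\lceil n^{1/p-\epsilon/2}\rceil^p$ congruent cubes $Q$. On each $Q$, every remaining node is within $Cn^{-\epsilon(d+1)/2}$ of its Taylor polynomial of degree $d$. Let $\mathcal P$ be the $L_2$ projection onto piecewise polynomials of degree $d$. It satisfies $\sup_Q|\mathcal Pu|\le CK\int_Q|u|$. For a large enough fixed $d$,
$$\mu=\mathcal P\mu+(g-\mathcal Pg)+O(n^{-3})\quad\text{uniformly}.$$

Consider the levels $t=2^j/n\le n^3$, $j\ge0$. Record the rounded coefficients of $\mathcal P\mu$ on the cubes where $\sup_Q|\mathcal P\mu|>t/8$, and replace it by zero elsewhere. Approximate $g$ to a small constant multiple of $t$ by Lemma 2(b). This describes a function $\mu_t$ with $\sup|\mu-\mu_t|\le t/2$. The set $A_t=\{|\mu_t|\ge3t/2\}$ satisfies
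$$\{|\mu|\ge2t\}\subset A_t\subset\{|\mu|\ge t\},$$
and the description lengths $L_t$ satisfy
$$\sum_ttL_t\le C\sum_Q\sup_Q|\mathcal P\mu|+CBk^{\frac{p-1}{2p}}\log^3n\le CK\|\mu\|_1+CBk^{\frac{p-1}{2p}}\log^3n.$$

Pointwise, $|\mu|/4-1/n\le\sum_tt1_{A_t}\le2|\mu|$. Multiply the inequalities of Lemma 1 for $A_t$ by $t$ and sum. Since $K\log n=o(n)$, we obtain the claim with error term $4+CBk^{(p-1)/(2p)}\log^4n$. This is at most $\mathcal E$, by the second bound in (A.4) when $a(p-1)<2$ and by the first bound otherwise. ∎

**Lemma 4.** *Under the assumptions of Theorem 1, fix $\delta\in(0,1]$. With high probability,*
$$\langle\|\mu-\mu_0\|_1\rangle\le202\,\delta+CV_n/n,\qquad\Big\langle\|\theta\|^2+\sum_i|\mu(X_i)|\Big\rangle\le C(n+V_n).$$
*If $\mu_0=0$, the failure probability is $O(n^{-10})$, and the error law enters the bounds only through the constants $c$ and $T$ chosen below.*

*Proof.* The function
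$$r(u)=\mathbb E[\rho(\xi-u)-\rho(\xi)]=\int_0^u\big(P(\xi\le t)-\tau\big)\,dt$$
is convex and positive away from zero. Hence $r(u)\ge c(|u|-\delta)$ with $c=\min\{r(\delta)/\delta,\,r(-\delta)/\delta,\,\tau_*\}$.

Put $\eta=c/2000$ and choose $T$ with $P(|\xi|>T)\le\eta/2$. Except with exponentially small probability, the indices with $|\xi_i|>T$ lie in a set $O$ of size $\lceil\eta n\rceil$ chosen independently of the covariates.

Let $\Delta_i=\mu(X_i)-\mu_0(X_i)$, and let $\bar\Delta_i$ be its truncation to $[-T,T]$. Then
$$\rho(\xi_i-\Delta_i)-\rho(\xi_i-\bar\Delta_i)\ge\tau_*(|\Delta_i|-|\bar\Delta_i|)-2|\Delta_i|1\{i\in O\}.$$
Given the covariates, the variables $\rho(\xi_i-\bar\Delta_i)-\rho(\xi_i)$ are independent, bounded by $T$, and have means $r(\bar\Delta_i)$. By Hoeffding's inequality over the net, their centred sum is $O(T\sqrt{nk\log n})$ uniformly on $\Theta$, with probability at least $1-n^{-10}$. With $\ell_0=\sum_i[\rho(Y_i)-\rho(\xi_i)]$, it follows that on $\Theta$
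$$\ell_0-\ell(\theta)\ge c\sum_i|\Delta_i|-2\sum_{i\in O}|\Delta_i|-c\delta n-o(n).$$

Logistic networks are dense in $C([0,1]^p)$ (Cybenko, 1989), and hence in $L_1$. Fix a network $\mu^*$ with $\|\mu^*-\mu_0\|_1<c\delta$, taking $\mu^*=0$ if $\mu_0=0$. With high probability, $\sum_i|\mu^*-\mu_0|(X_i)\le c\delta n$. Apply Lemma 3 to $\mu-\mu^*$, both on the full sample and on $O$. This gives
$$\ell_0-\ell(\theta)\ge\frac{cn}{40}\|\mu-\mu^*\|_1-4c\delta n-3V_n-\frac{6\|\theta\|^2}{\log n}-o(n).$$
By (A.1), this inequality also holds outside $\Theta$.

Now (A.2) at $\mu^*$ gives $F\ge\ell_0-c\delta n-o(n)$. So (A.3) yields
$$\Big\langle\frac{cn}{40}\|\mu-\mu^*\|_1+\frac{\|\theta\|^2}{8\sigma_0^2}\Big\rangle\le5c\delta n+3V_n+o(n).$$
One more use of Lemma 3 bounds $\langle\sum_i|\mu(X_i)|\rangle$. ∎

For the remaining lemmas, let $p\ge4$, $a_p<a<1$ and $k=\lfloor n^a\rfloor$. Then for some $c_0>0$,
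$$G\ge n^{1+c_0},\qquad h_*\ge n^{2/p+c_0}.\tag{A.5}$$
In each lemma, $\epsilon>0$ is any constant that is sufficiently small in terms of $a$ and $p$.

**Lemma 5.** *Suppose each index is marked with probability $q\ge n^{-\epsilon/2}$, independently of the other indices and of the covariates. If every marked index has $Y_i\ge h_*$, then $F\ge Gn^{-\epsilon}$ with high probability.*

*Proof.* Put $\varsigma=\epsilon/(6p)$ and
$$m=\lfloor k^{1/p}n^{-\varsigma}\rfloor,\qquad W=n^{1/p+\varsigma},\qquad\eta=n^{-\varsigma},\qquad h=m^{p-1}\le h_*.$$
In this proof, $|z|$ is the maximum norm of $z\in\mathbb R^p$.

*Step 1: a localized kernel.* Fix a nonzero $\chi\ge0$ in $C_c^\infty((1,2)^{p-1})$. Fix a real Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform is supported in $\{1\le|s|\le2\}$. For $j\in\mathbb Z^{p-1}$, put $\nu_j=(1,j/m)$ and $w_j=\chi(j/m)/\sum_{j'}\chi(j'/m)$. Define
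$$K(z)=\sum_jw_j\,\phi(\nu_j\cdot z).$$
Then $K(0)=1$. We claim that for every integer $A\ge1$,
$$|K(z)|\le C_A(1+|z|)^{-A}\quad\text{whenever }\min_lz_l\ge-m/(8p).\tag{A.6}$$

Write $z=(z_1,z')$. If $|z|>m$, or if $|z'|\le|z|/(4p)$, then $|\nu_j\cdot z|\ge|z|/2$ for every $j$ with $w_j\ne0$. The decay of $\phi$ then gives (A.6).

In the remaining case, use
$$K(z)=\frac1{2\pi}\int\hat\phi(s)e^{isz_1}\sum_jw_je^{isj\cdot z'/m}\,ds.$$
Let $z_l$ be a coordinate of $z'$ of largest modulus. On the support of $\hat\phi$ we have $|1-e^{isz_l/m}|\ge|z_l|/(Cm)$. The $A$th differences of $(w_j)$ in that coordinate have absolute sum $O(m^{-A})$. Summing by parts $A$ times bounds the inner sum by $C_A|z_l|^{-A}$, which proves (A.6).

*Step 2: isolated outliers.* Let $S$ consist of the marked indices $i$ such that $X_i\in[0,m/(8pW)]^p$ and no other design point is within $n^{-1/p-\varsigma/2}$ of $X_i$. The number of marked points in this corner is binomial, with mean of order $qkn^{-2p\varsigma}\to\infty$. Each fails to be isolated with probability $O(n^{-p\varsigma/2})$. So, with high probability, $N=\#S$ satisfies
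$$hN\ge Gn^{-\epsilon+\varsigma}/C.$$
By (A.6), the function $g(x)=h\sum_{i\in S}K(W(x-X_i))$ satisfies $g(X_i)=h1\{i\in S\}+O(n^{-2})$ for all $i\le n$.

*Step 3: conversion to a network.* The Fourier transform of $\psi'$ is $\pi s/\sinh\pi s$, which has no real zeros. Hence $\phi=b*\psi$, where $b$ is the real Schwartz function with $\hat b=\widehat{\phi'}/\widehat{\psi'}$.

For $i\in S$ and $w_j\neq0$, put $u_{ij}=W\nu_j\cdot X_i\in[0,m/4]$. Uniformly in $u$,
$$\phi(u-u_{ij})=\eta\sum_{v\in\eta\mathbb Z,\ |v|\le m}b(v-u_{ij})\,\psi(u-v)+O(n^{-10}).$$
Indeed, each $v$-derivative of the summand has uniformly bounded $L_1$ norm. Poisson summation therefore bounds the quadrature error by $O(\eta^A)$, and truncation costs $O(m^{-A})$, for every $A$.

Thus $g$ is uniformly within $O(n^{-2})$ of the network with nodes $\psi(W\nu_j\cdot x-v)$ and output weights
$$\beta_{jv}=hw_j\eta\sum_{i\in S}b(v-u_{ij}).$$
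It uses at most $3m^p/\eta\le k$ nodes. Set the unused parameters to zero and call the result $\theta^*$.

*Step 4: the prior cost.* Let $\phi_2(u)=\int b(v)b(v+u)\,dv$. A product of two translates of $b$ has Fourier support in $[-4,4]$, so its Riemann sum over $\eta\mathbb Z$ equals its integral. Therefore
$$\sum_{j,v}\beta_{jv}^2\le h^2\eta\sum_{i,i'\in S}\sum_jw_j^2\,\phi_2\big(W\nu_j\cdot(X_i-X_{i'})\big)\le Ch^2\eta m^{1-p}N=C\eta hN.$$
Here the terms $i\ne i'$ are negligible by Step 1, applied to $\chi^2$ and $\phi_2$.

The input weights contribute at most $CkW^2$ to $\|\theta^*\|^2$, and this is $o(Gn^{-\epsilon})$ by (A.5). Since $\ell(\theta^*)\ge\tau hN-1$, the lemma follows from (A.2). ∎

Let $u_h$ be the uniform density on $[h,2h]$. Call $f$ a *base density* if it has finite mean, equals $f_\tau$ on $(-\infty,1)$, and is bounded away from zero on $[1,2]$.

**Lemma 6.** *Let $\mu_0=0$, fix a base density $f$, and put $q=1/\log n$. There is a deterministic $h\in[h_*n^{-3\epsilon},h_*]$ with the following property. If the error density is $f+q(u_h-u_1)$, then with high probability at least $kn^{-3\epsilon}$ indices satisfy*
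$$\Pi\big(\mu(X_i)\le h/2\big)\le n^{-4}.$$

*Proof.* We couple all values of $h$. Mark each index with probability $q$. A marked response is $hU_i$, with $U_i$ uniform on $[1,2]$. An unmarked response has density $(f-qu_1)/(1-q)$. Write $F(h)$ for the resulting value of $F$, and put
$$Z=\sum_{i\text{ unmarked}}|Y_i|=O_P(n).$$
Lemma 4 with $\delta=1$ applies uniformly in $h\ge1$, because the same $c$ and $T$ work for all these laws once $n$ is large.

*Step 1: concentration.* Let $F^{(i)}$ be obtained by replacing $(X_i,Y_i)$ with an independent copy $(X_i',Y_i')$. Jensen's inequality gives $F-F^{(i)}\le\langle|\mu(X_i)|+|\mu(X_i')|\rangle$. The Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$ (Boucheron et al., 2013, Theorem 3.1) now gives
$$\operatorname{Var}F\le2\,\mathbb E\Big[\langle\sup|\mu|\rangle\,\Big\langle\sum_i|\mu(X_i)|+n\|\mu\|_1\Big\rangle\Big].$$
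On the event of Lemma 4, the expression in square brackets is at most $C\sqrt k\,(G\log^{10}n)^{3/2}$. It is always at most $Cn^5$, because $\ell\le n\sqrt{k+1}\,\|\theta\|$ together with (A.2) and (A.3) implies $\langle\|\theta\|^2\rangle\le Cn^2k$. By (A.5),
$$\operatorname{Var}F(h)\le G^2n^{-1/p}.\tag{A.7}$$

*Step 2: an upper bound on $F(h)$.* Let $w_i=\min(|\mu(X_i)|,2h)$. A marked index contributes at most $w_i$ to $\ell$. An unmarked index contributes at most $2|Y_i|-\tau_*w_i$.

For fixed covariates and fixed $\theta$,
$$\mathbb E\exp\Big(\sum_{i\text{ marked}}\frac{w_i}{2h}\Big)\le\exp\Big(2q\sum_i\frac{w_i}{2h}\Big).$$
A union bound over the net shows that, with high probability, $\sum_{i\text{ marked}}w_i\le2q\sum_iw_i+Chk\log n$ throughout $\Theta$. Since $4q\le\tau_*$, we get $\ell\le2Z+Chk\log n$ on $\Theta$. By (A.1) and (A.3) with $U=0$,
$$F(h)\le2Z+Chk\log n.$$

*Step 3: the choice of $h$.* Put $s=n^{-2\epsilon}$, $J=\lceil2\epsilon s^{-1}\log n\rceil$ and $M=Gn^{-\epsilon}/\log n$. The number $h_0=h_*(1-s)^J$ lies in $[h_*n^{-3\epsilon},h_*n^{-2\epsilon}]$. Lemma 5, Step 2 and (A.7) imply
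$$\mathbb EF(h_*)-\mathbb EF(h_0)\ge Gn^{-\epsilon}/2.$$
So some $h=h_*(1-s)^j$ with $0\le j<J$ has $\mathbb EF(h)-\mathbb EF((1-s)h)\ge2sM$. Fix this $h$. By (A.7), with high probability,
$$F(h)-F((1-s)h)\ge sM.\tag{A.8}$$

*Step 4: from an increment to a derivative.* Let $\tilde F(\lambda)$ be the value of $F$ when all responses are multiplied by $\lambda>0$. Rescaling the output weights gives
$$\tilde F(\lambda)-\tilde F(1)=(k+1)\log\lambda+\log\Big\langle\exp\Big((\lambda-1)\ell+\frac{(1-\lambda^2)\|\beta\|^2}{2\sigma_0^2}\Big)\Big\rangle.$$
Thus $\tilde F'(1)=k+1+\langle\ell\rangle-\langle\|\beta\|^2\rangle/\sigma_0^2$, and Jensen's inequality yields
$$\tilde F(1)-\tilde F(1-s)\le s\tilde F'(1)+Cs^2\big(k+\langle\|\beta\|^2\rangle\big).$$

We have $|\partial F/\partial Y_i|\le1$, so $|\tilde F(1-s)-F((1-s)h)|\le sZ$. For $y>0$,
$$\rho(y)-\rho(y-u)=\tau u-(u-y)_+,\tag{A.9}$$
so $\partial F/\partial Y_i=\Pi(\mu(X_i)>Y_i)$ for marked $i$. Hence $\tilde F'(1)\le\Sigma+Z$, where
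$$\Sigma=\sum_{i\text{ marked}}Y_i\,\Pi\big(\mu(X_i)>Y_i\big).$$
Combining these bounds with (A.8) and Lemma 4 gives, with high probability,
$$\Sigma\ge M-2Z-CsG\log^{10}n\ge M/2.$$

*Step 5: counting.* Let $\varphi_i(y)$ be $F$ as a function of $Y_i=y>0$, with all other data fixed. It is nondecreasing. Call a marked index *pinned* if $\varphi_i(Y_i)\ge\varphi_i(h/2)+4\log n$.

By (A.9), on $\{\mu(X_i)\le h/2\}$ the value of $\ell$ does not change when $Y_i$ is lowered to $h/2$. So a pinned index satisfies
$$\Pi\big(\mu(X_i)\le h/2\big)\le e^{\varphi_i(h/2)-\varphi_i(Y_i)}\le n^{-4}.$$

Given the other data, the expected contribution to $\Sigma$ of a marked index, on the event that it is not pinned, is at most
$$2\int_h^{2h}\varphi_i'(y)\,1\{\varphi_i(y)<\varphi_i(h/2)+4\log n\}\,dy\le8\log n.$$
Such indices therefore contribute $O_P(n\log n)=o_P(M)$ in total. Each pinned index contributes at most $2h_*$. With high probability there are thus at least $M/(8h_*)\ge kn^{-3\epsilon}$ pinned indices. ∎

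**Lemma 7.** *Fix a deterministic $h\in[h_*n^{-\epsilon},h_*]$. Put $B^2=kGn^{11\epsilon}$ and $\kappa=n^{-4\epsilon}/1600$. With high probability, the following holds for all $R\le n^{9\epsilon}$ and all $g_1,\dots,g_R\in\mathcal C(B)$. If*
$$\frac1R\sum_r\|g_r\|_1\le Gn^{\epsilon-1}\qquad\text{and}\qquad\#\{i:\min_rg_r(X_i)\ge h/3\}\ge kn^{-\epsilon},$$
*then the set*
$$E=\{x:\ g_r(x)\ge h/6\text{ for at least }(\tfrac12+2\kappa)R\text{ values of }r\}$$
*has $|E|\ge kn^{-1-37p\epsilon}$.*

*Proof.* Apply Lemma 2(a) to each $g_r$ with $J=\lfloor kn^{-11\epsilon}\rfloor$ and $m=\lceil k^{1/p}n^{25\epsilon}\rceil\le J$. All the partitioning halfspaces together form at most $(Rm+1)^p\le kn^{35p\epsilon}$ cells. Since $kG=h_*^2k^{1+1/p}$, each $g_r-\tilde g_r$ oscillates by at most $h/16$ on each cell.

Say that $x$ *beats* $x'$ if they lie in the same cell and
$$\tilde g_r(x)\ge\tilde g_r(x')-h/16\quad\text{for at least }(\tfrac12+2\kappa)R\text{ values of }r.$$
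If $\min_rg_r(x')\ge h/3$, then every point that beats $x'$ lies in $E$.

Put $v=\kappa n^{-1-(35p+2)\epsilon}$. For each cell $c$, let $v_c$ be the least positive integer multiple of $v$ with $v_c\ge|E\cap c|$. Define
$$A=\bigcup_c\big\{x'\in c:\ |\{x:x\text{ beats }x'\}|\le v_c\big\}.$$
Then $A$ contains at least $kn^{-\epsilon}$ design points. To describe $A$, it suffices to record the halfspaces, the signs, and the values $v_c$ for the at most $|E|/v$ cells with $v_c>v$. This takes at most $C(RJ+|E|/v)$ symbols.

We next bound $|A|$. Put $Q=n^{4\epsilon}$ and $Z=\{R^{-1}\sum_r|g_r|>Qh\}$. Markov's inequality gives $|Z|\le kn^{-1-2\epsilon}$. Fix a cell for which $A_c=(A\cap c)\setminus Z$ has positive measure. Choose $x$ and $x'$ uniformly from $A_c$ and $r$ uniformly from $\{1,\dots,R\}$, all independently.

With probability at least $1/2$, we have $|g_r(x)|\le2Qh$. For fixed $r$, the values of $\tilde g_r$ at such points of the cell are covered by at most $66Q$ intervals of length $h/16$. By the Cauchy–Schwarz inequality,
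$$P\big(|\tilde g_r(x)-\tilde g_r(x')|\le h/16\big)\ge\frac1{264Q}.$$
Since $x$ and $x'$ are exchangeable,
$$P\big(\tilde g_r(x)\ge\tilde g_r(x')-h/16\big)\ge\frac12+\frac1{528Q}\ge\frac12+3\kappa.$$
Therefore $P(x\text{ beats }x')\ge\kappa$. By the definition of $A$, this probability is at most $v_c/|A_c|$. So $|A_c|\le v_c/\kappa$, and summing over cells gives
$$|A|\le2kn^{-1-2\epsilon}+|E|/\kappa.$$

Lemma 1 applied to $A$ now gives
$$kn^{-\epsilon}\le Ckn^{-2\epsilon}\log n+C|E|v^{-1}\log n.$$
Hence $|E|\ge kn^{-1-(35p+8)\epsilon}\ge kn^{-1-37p\epsilon}$. ∎

## Appendix B. Theorem Proofs

### B.1 Theorem 1 Proof

For $\langle\|\mu-\mu_0\|_1\rangle$, both assertions follow from Lemma 4. Indeed, $\delta$ is arbitrary, $V_n=o(n)$ when $a<a_p$, and always $V_n\le n^{1+\omega}\log^{10}n$. Jensen's inequality then gives the assertions for $\bar\mu_n$.

For $\hat\mu_n$, let $\Phi$ be the ALD distribution function. Put $q=\hat\mu_n(x)-\mu_0(x)$ and $d(x)=\langle|\mu(x)-\mu_0(x)|\rangle$. If $q\ge\delta>0$, Markov's inequality gives
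$$\tau=\langle\Phi(\hat\mu_n(x)-\mu(x))\rangle\ge\Phi(\delta/2)\,\big(1-2d(x)/q\big).$$
Since $\Phi(\delta/2)>\tau$, it follows that $q\le C_\delta d(x)$. The case $q\le-\delta$ is symmetric. Thus, for every $\delta>0$,
$$\|\hat\mu_n-\mu_0\|_1\le\delta+C_\delta\langle\|\mu-\mu_0\|_1\rangle,$$
which completes the proof. ∎

### B.2 Theorem 2 Proof

Negating the responses and the output weights exchanges $\tau$ with $1-\tau$. We may therefore assume $\tau\ge1/2$.

Fix a base density and a small $\epsilon$. Take $h$ and the error law from Lemma 6, applied with $\epsilon/3$. With high probability, the data have three properties:

- there is a set $I$ of at least $kn^{-\epsilon}$ indices with $\Pi(\mu(X_i)\le h/2)\le n^{-4}$;
- $\langle\|\theta\|^2+n\|\mu\|_1\rangle\le CG\log^{10}n$;
- the conclusion of Lemma 7 holds.

Fix such data. We show that
$$\min\big(\|\bar\mu_n\|_1,\ \|\hat\mu_n\|_1\big)\ge Gn^{-1-38p\epsilon}.\tag{B.1}$$

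The posterior mean is a mixture of networks with $\langle\sum_j|\beta_j|\rangle\le B$ and $\langle\|\theta\|^2\rangle\le n^4$, so it belongs to $\mathcal C(B)$. For $i\in I$, the Cauchy–Schwarz inequality gives
$$\bar\mu_n(X_i)\ge\tfrac h2(1-n^{-4})-n^{-2}\langle\mu(X_i)^2\rangle^{1/2}\ge h/3.$$
By Lemma 7 with $R=1$, we have $\bar\mu_n\ge h/6$ on a set of measure at least $kn^{-1-37p\epsilon}$. This proves (B.1) for $\bar\mu_n$.

Next draw $R=\lfloor n^{9\epsilon}\rfloor$ independent networks from $\Pi$. By Markov's inequality and a union bound over $I$, they satisfy the hypotheses of Lemma 7 with high probability. Let $E$ be the corresponding set, and put
$$E^*=\{x:\Pi(\mu(x)\ge h/6)\ge\tfrac12+\kappa\}.$$
By Hoeffding's inequality and Fubini's theorem, the expectation of $|E\setminus E^*|$ over the draws is at most $e^{-2R\kappa^2}$. This is smaller than any power of $n$. Since $E^*$ does not depend on the draws, $|E^*|\ge\frac12kn^{-1-37p\epsilon}$.

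For $x\in E^*$, the predictive probability of $(-\infty,h/12]$ is at most
$$\tfrac12-\kappa+e^{-(1-\tau)h/12}<\tau.$$
So $\hat\mu_n\ge h/12$ on $E^*$, which completes the proof of (B.1).

It remains to construct one error law that does not depend on $n$. Fix $0<\delta\le f_\tau(2)/2$ and small numbers $\epsilon_j\downarrow0$. Start with $f^{(0)}=f_\tau$ and $n_0=1$. Given the base density $f^{(j-1)}$, apply the preceding argument with $\epsilon_j$. Choose $n_j>n_{j-1}$ so large that
$$q_j:=1/\log n_j\le2^{-j}\min(\delta,1/n_{j-1})$$
and that (B.1) holds at sample size $n_j$, with probability at least $1-1/j$, under
$$f^{(j)}=f^{(j-1)}+q_j(u_{h_j}-u_1).$$
Here $h_j$ is the height supplied by Lemma 6.

Since $\sum_jq_j\le\delta$, each $f^{(j)}$ is again a base density. The limit $f^{(\infty)}$ is bounded, positive and admissible, and it is within $\delta$ of $f_\tau$ in total variation.

The distance between $f^{(\infty)}$ and $f^{(j)}$ is at most $2^{-j}/n_j$. So under $f^{(\infty)}$, the bound (B.1) with $\epsilon_j$ holds at sample size $n_j$ with probability at least $1-1/j-2^{-j}$. Finally, $G/n\sim n^\omega$ and $\langle\|\mu\|_1\rangle\ge\|\bar\mu_n\|_1$. Theorem 1 supplies the matching upper bound. ∎

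### B.3 Theorem 3 Proof

Take a small $\epsilon$ with $223p\epsilon<\delta$, and put $\alpha=\epsilon/2$. Mark the indices with $\xi_i>2h_*$. Lemma 5 gives $F\ge Gn^{-\epsilon}$ with high probability.

We have $\Pi(\ell\le F/2)\le e^{-F/2}$ and $\ell\le\sum_i|\mu(X_i)|$. Together with Lemma 4, this shows that the posterior concentrates on networks satisfying
$$\sum_i|\mu(X_i)|\ge\tfrac12Gn^{-\epsilon},\qquad(k+1)\|\theta\|^2\le B_0^2:=kGn^{\epsilon}.\tag{B.2}$$
Since $\mu_0$ is bounded, it suffices to show that, with high probability, all such networks have $\|\mu\|_1\ge Gn^{-1-223p\epsilon}$. We may assume that $n\|\mu\|_1\le Gn^{-2\epsilon}$, as the bound is immediate otherwise.

For each level $t=2^j/n\le n^3$, approximate $\mu$ within $t/2$ by Lemma 2(b). Apply Lemma 1 to the set where the approximation has modulus at least $3t/2$. This gives
$$t\,\#\{i:|\mu(X_i)|\ge2t\}\le2n\|\mu\|_1+Ct\log^3n\,\min\big\{k,(B_0/t)^{2p/(p+1)}\big\}.$$
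If $t\le h_*n^{-2\epsilon}$, then $tk\le Gn^{-2\epsilon}$. If $t\ge h_*n^{4\epsilon}$, then
$$t(B_0/t)^{2p/(p+1)}\le Gn^{\epsilon}(t/h_*)^{-(p-1)/(p+1)}\le Gn^{-7\epsilon/5}.$$

Assign each design point to the level $t$ with $2t\le|\mu(X_i)|<4t$. The points with $|\mu(X_i)|<2/n$ contribute at most $2$ to the sum in (B.2). The two ranges of levels just considered contribute $o(Gn^{-\epsilon})$.

Every remaining point has $h_*n^{-2\epsilon}\le|\mu(X_i)|\le4h_*n^{4\epsilon}$. So one of $\mu$ and $-\mu$ is at least $h=h_*n^{-2\epsilon}$ at $kn^{-6\epsilon}$ or more design points. Lemma 7, with $R=1$ and with $6\epsilon$ in place of $\epsilon$, gives
$$\|\mu\|_1\ge\tfrac h6\,kn^{-1-222p\epsilon}\ge Gn^{-1-223p\epsilon}.$$
This completes the proof. ∎
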